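# Burn-In of Instance-Optimal Pure Exploration for Linear Bandits with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how soon the instance-optimal decay of the posterior error can begin in $\epsilon$-best arm identification for linear bandits. The arm set is a compact subset of $\mathbb R^d$, and both the noise and the prior are Gaussian. Takemori, Umeda and Gopalan attain the optimal decay rate in the limit and ask for a finite-time analysis. We compare the learner with an oracle that knows the reward vector. The oracle's cost is $N=\gamma^*+d^2$, where $\gamma^*$ is an instance-dependent squared Gaussian width. We show that the price of not knowing the reward vector, on the worst arm set, is $d^{1/4}$ up to logarithmic factors.

For infinitely many $d$, we construct a convex arm set and a tolerance, exponentially small in roughly $d^{1/4}$, for which every learner has posterior error above $1/2$ during the first $\widetilde\Omega(d^{1/4}N)$ rounds. Conversely, for every arm set and tolerance, some learner attains any fixed fraction, less than one, of the optimal decay rate in all rounds after $\widetilde O(d^{1/4}N)$. Both statements hold with high probability over the prior and the noise. The upper bound concerns samples, and we do not claim computational efficiency.

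## 1. Introduction

In the $\epsilon$-best arm identification ($\epsilon$-BAI) problem for linear bandits, a learner observes noisy values of an unknown linear function and recommends an arm whose value is within $\epsilon$ of the maximum. Takemori et al. (2025) treat continuous arm sets under a Gaussian prior. Under regularity conditions, they prove that the best achievable posterior error is $\exp(-t/(2\tau^*)+o(t))$, where $\tau^*$ is the value of an instance-dependent design problem. They also give a sampling rule with this rate for a given convergent recommendation rule. The first limitation they list is that the guarantee is asymptotic.

A finite-time guarantee must specify a *burn-in*, a round after which the optimal rate holds. The burn-in has two sources. First, the learner must exclude infinitely many competing arms at once. This cost is measured by a squared Gaussian width $\gamma^*$ (Katz-Samuels et al., 2020). Second, the optimal design depends on the unknown reward vector and must itself be learned. Existing methods pay for this either with a factor that counts elimination phases, of order $\log(1/\epsilon)$, or with a factor as large as $d$.

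We determine the second cost under a Gaussian prior, up to logarithmic factors and in the worst case over arm sets. Write $N=\gamma^*+d^2$, where $d^2$ accounts for rounding a design. Our contributions are as follows, and the proofs are in Appendix A.

1. **A lower bound for typical instances.** For infinitely many $d$, there are a convex body and a very small tolerance on which every learner needs $\widetilde\Omega(d^{1/4}N)$ rounds to bring the posterior error down to $1/2$. This holds with probability tending to one under the standard Gaussian prior (Theorem 4.3).
2. **A dichotomy for Gaussian posteriors.** After an initial exploration, either a local search has a chance of order $d^{-1/4}$ of succeeding, or a cheap measurement makes progress (Lemma 5.2).
3. **A matching finite-time guarantee.** On every compact arm set, some learner attains a $(1-\eta)$ fraction of the optimal rate after $\widetilde O(\eta^{-3}d^{1/4}N)$ rounds, with high probability (Theorem 6.1). The rate is also optimized over the recommended arm. No curvature or convergence assumption is needed.

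## 2. Related Work

Design-based algorithms for linear BAI include those of Soare et al. (2014) and Fiez et al. (2019). Jedra & Proutiere (2020) prove asymptotic optimality for finite arm sets. Jourdan & Degenne (2022) show that the recommended arm should be optimized when $\epsilon>0$. Russo (2016) studies the decay rate of the posterior error for unstructured arms.

The closest work is Katz-Samuels et al. (2020). For finite arm sets, they introduce $\gamma^*$ and show that least squares needs $\Omega(\gamma^*)$ samples even with an oracle design. Their algorithm matches this benchmark up to a factor that is in general logarithmic in the inverse of the smallest gap. Exploring first and then verifying (Karnin, 2016) instead incurs a term of order $d\tau^*$. Chen et al. (2017) prove that a factor logarithmic in the number of answers can be unavoidable relative to $\tau^*$. Since $\gamma^*$ can exceed $\tau^*$ by the same factor, that statement gives no separation from $\gamma^*$. Maiti et al. (2026) study adaptivity on compact arm sets under the minimax criterion. To our knowledge, neither of our bounds under a Gaussian prior was known.

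We use several earlier ideas. Our construction is a form of pointer chasing (Nisan & Wigderson, 1993), and its change of measure resembles the simulator of Simchowitz et al. (2017). The upper bound uses designs for regularized gaps (Katz-Samuels et al., 2020), the single-direction designs of Elfving (1952), a log-determinant potential as in Dani et al. (2008), and Dudley's chaining.

## 3. Problem Formulation

**Bayesian Linear Reward Model.** Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be compact and span $\mathbb R^d$. The reward vector is $\theta\sim\mathcal N(\mu_0,\Sigma_0^{-1})$ with $\Sigma_0\succ0$. In round $t$, the learner selects $x_t\in\mathcal X$ using its past observations and private randomness. It observes $\theta\cdot x_t$ plus independent $\mathcal N(0,\lambda)$ noise. The posterior $P_t$ is $\mathcal N(\mu_t,\Sigma_t^{-1})$, where $\Sigma_t=\Sigma_0+\lambda^{-1}\sum_{t'\le t}x_{t'}x_{t'}^\top$.

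**Objective of the Learner.** Let $\Delta_\theta(x)=\max_{\xi\in\mathcal X}\theta\cdot(\xi-x)$ and $\mathcal X^*(\epsilon)=\{x\in\mathcal X:\Delta_\theta(x)<\epsilon\}$. After round $t$ the learner recommends $\zeta_t\in\mathcal X$. Its *posterior error* is $P_t(\zeta_t\notin\mathcal X^*(\epsilon))$.

**Optimal Rate.** A design is a probability measure $\pi$ on $\mathcal X$, and $V(\pi)=\lambda^{-1}\mathbb E_\pi[xx^\top]$. Infima over designs are restricted to $V(\pi)\succ0$. Define
$$
\Gamma^*(V;\zeta,\theta)=\max_{\xi\in\mathcal X}\frac{\|\zeta-\xi\|_{V^{-1}}^2}{(\epsilon+\theta\cdot(\zeta-\xi))^2},
\qquad
\tau^*(\theta)=\inf_{\zeta\in\mathcal X^*(\epsilon)}\inf_\pi\Gamma^*(V(\pi);\zeta,\theta).
$$
This is objective (4) of Takemori et al. (2025), with the noise variance made explicit and the recommendation optimized.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|u\|_V^2=u^\top Vu$ for a matrix $V$, and $g$ for a standard Gaussian vector. The letters $c,C$ denote positive universal constants.

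By Carathéodory's theorem, every $V(\pi)$ is realized by a design with at most $d^2$ atoms, and we use only such designs. To *play $\pi$ with mass $n$* is to play each atom $x$ exactly $\lceil n\pi(x)\rceil$ times. This takes at most $n+d^2$ rounds and adds at least $nV(\pi)$ to the precision matrix.

Multiplying $\mathcal X$, $\epsilon$ and $\sqrt\lambda$ by a common factor leaves the problem unchanged, so a proof may fix $\lambda$.

## 4. Oracle Complexity and a Lower Bound

### 4.1. Oracle Complexity

For a positive continuous function $s$ on $\mathcal X$, define a seminorm and its measurement cost by
$$
\|u\|_s=\max_{x,x'\in\mathcal X}\frac{u\cdot(x-x')}{s(x)+s(x')},
\qquad
\gamma(s)=\inf_\pi\mathbb E\|V(\pi)^{-1/2}g\|_s^2 .
$$
If $s\le\rho s'$, then $\|\cdot\|_{s'}\le\rho\|\cdot\|_s$ and $\gamma(s')\le\rho^2\gamma(s)$. The *oracle complexity* is
$$
N(\theta)=\gamma^*(\theta)+d^2,\qquad \gamma^*(\theta)=\gamma(\epsilon+\Delta_\theta).
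$$
Here $\gamma^*$ is the $\epsilon$-tolerant counterpart of the quantity of Katz-Samuels et al. (2020). Taking $\zeta$ to be an optimal arm shows that $\tau^*\le4\gamma^*$.

**Lemma 4.1** (Stability of gaps)**.** *Let $h>0$, $s=h+\Delta_\mu$ and $\|\theta-\mu\|_s\le\alpha\le1$. Then $|\Delta_\theta-\Delta_\mu|\le2\alpha s$. Hence $(1-2\alpha)s\le h+\Delta_\theta\le(1+2\alpha)s$.*

**Lemma 4.2** (Measurement)**.** *Let $\gamma(s)\le b$, $\ell\ge1$ and $a=1/100$. There is a list of at most $Cb\ell+d^2$ arms whose matrix $A=\lambda^{-1}\sum xx^\top$ is invertible and satisfies*
$$
\mathbb E\exp(2\ell\|G\|_s^2/a^2)\le2
$$
*for every centered Gaussian vector $G$ with covariance at most $A^{-1}$.*

The routine $\mathrm{Measure}(s)$ plays this list and returns the least-squares estimate $\hat\theta$ computed from these observations alone. We call it *accurate* if $\|\hat\theta-\theta\|_s\le a$. Given $\theta$ and the past, it is accurate with probability at least $1-e^{-\ell}$.

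These lemmas explain the benchmark. Given a guess $\mu$, run $\mathrm{Measure}(s)$ with $s=\epsilon+\Delta_\mu$, and accept if $\|\hat\theta-\mu\|_s\le4a$. If the call is accurate, the guess $\mu=\theta$ is accepted, and the best arm for any accepted guess is $\epsilon$-optimal. Thus a correct guess can be verified at constant confidence with $O(N(\theta))$ samples.

### 4.2. Lower Bound on the Burn-In

**Theorem 4.3** (Lower bound)**.** *Fix $\lambda>0$ and use the prior $\mathcal N(0,I_d)$. For infinitely many $d$, there are a convex body $\mathcal X\subset\mathbb R^d$, a tolerance $\epsilon>0$ and a number $N_0$ with the following property. For every learner, with probability at least $1-C/\log d$, we have $N(\theta)\le N_0$ and*
$$
P_t(\zeta_t\notin\mathcal X^*(\epsilon))>\frac12
\qquad\text{for all } t\le\frac{c\,d^{1/4}}{\log^{18}d}\,N_0 .
$$
*The tolerance satisfies $\log(\max_{x\in\mathcal X}|x|/\epsilon)\le Cd^{1/4}\log^2d$.*

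We describe the construction without logarithmic factors. There are $m$ layers, each consisting of $m$ cells of $m^2$ coordinates, so $d\approx m^4$. The position of the largest coordinate in the relevant cell of one layer determines the relevant cell of the next. One arm can probe all layers simultaneously. The oracle therefore examines all relevant cells in parallel. A learner must either take the layers in order or spread its effort over the cells, and both choices cost a factor $m$.

The cells are large because a Gaussian vector has near ties. One of the $m$ maxima typically wins by only $1/m$, which costs the oracle order $\lambda m^2$ samples. With $m^2$ coordinates per cell, this is comparable to the cost of examining a cell. The next section shows that near ties limit every construction in this way.

## 5. A Sampling Rule with Short Burn-In

Fix a budget $b\ge d^2$. For $\mu\in\mathbb R^d$, define the finest affordable tolerance and the corresponding regularized gap by
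$$
h_b(\mu)=\min\{h\ge\epsilon:\gamma(h+\Delta_\mu)\le b\},\qquad s_\mu=h_b(\mu)+\Delta_\mu .
$$
The map $h\mapsto\gamma(h+\Delta_\mu)$ is continuous, nonincreasing and tends to zero. So the minimum exists, and $\gamma(s_\mu)=b$ whenever $h_b(\mu)>\epsilon$.

Put $p=c_0d^{-1/4}$ and $R=C_0d^4$. Here $c_0$ is a sufficiently small universal constant, and $C_0$ is sufficiently large in terms of $c_0$. We say that $\theta$ is *within reach* of $\mu$ if, for some $h>0$, the function $s=h+\Delta_\mu$ satisfies
$$
\|\theta-\mu\|_s\le R\qquad\text{and}\qquad s\le Rs_\theta .
$$

### 5.1. Local Refinement

**Algorithm 1** $\mathrm{Refine}(\mu)$

1. Set $\nu_1=(1+R)\mu$ and $K=1+\lceil\log_2(1+4R^2)\rceil$.
2. For $k=1,\dots,K$, let $\hat\theta_k=\mathrm{Measure}(s_{\nu_k})$ and $\nu_{k+1}=\hat\theta_k+a\nu_k$.
3. Set $\hat\mu=\hat\theta_K$, $\hat h=h_{b/4}(\hat\mu)$ and $\hat s=\hat h+\Delta_{\hat\mu}$.
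4. Accept if $\|\mathrm{Measure}(\hat s)-\hat\mu\|_{\hat s}\le4a$.

**Lemma 5.1** (Refinement)**.** *Suppose that all $K+1$ calls of Measure are accurate.*

1. *If Algorithm 1 accepts, then $\|\theta-\hat\mu\|_{\hat s}\le1/20$. If in addition $\gamma^*(\theta)\le b/16$, then $\hat h=\epsilon$.*
2. *If $\theta$ is within reach of $\mu$, then Algorithm 1 accepts.*

### 5.2. A Dichotomy for Gaussian Posteriors

Let $B=3200b$. For every $\theta$, fix a design $\pi_\theta$ with $\mathbb E\|V(\pi_\theta)^{-1/2}g\|_{s_\theta}^2\le2b$. Define
$$
W_\theta=BV(\pi_\theta),\qquad \Phi(\theta,\Sigma)=\log\det(I+\Sigma^{-1}W_\theta).
$$
The potential $\Phi$ measures the information that the oracle's experiment would still add. It is nonnegative, nonincreasing in $\Sigma$, and at most $\operatorname{Tr}(\Sigma^{-1}W_\theta)$.

**Lemma 5.2** (Dichotomy)**.** *Let the posterior be $\mathcal N(\mu,\Sigma^{-1})$, and suppose that $\operatorname{Tr}(\Sigma^{-1}W_\theta)\le d$ for all $\theta$. At least one of the following holds.*

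- *(a) With posterior probability at least $p$, $\theta$ is within reach of $\mu$.*
- *(b) Some list of at most $Cb/\sqrt d$ arms changes $\Sigma$ into a matrix $\Sigma'$ with $\mathbb E[\Phi(\theta,\Sigma)-\Phi(\theta,\Sigma')]\ge c/\log^2d$, where the expectation is under the posterior.*

Intuitively, if (a) fails, the optimal arm is almost unchanged by a certain family of translations of $\theta$. The regions on which it is nearly constant can then be translated separately without overlapping. Under a Gaussian measure, this forces their barycenters to be close to directions that are cheap to measure.

The exponent $1/4$ balances three costs. An initial exploration of $n$ samples leaves a potential of order $db/n$. Cheap measurements remove this potential at a cost of about $p^2b$ per unit. Refinements cost about $b/p$ in total. The sum $n+dp^2b^2/n+b/p$ is of order $d^{1/4}b$ at its minimum.

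### 5.3. Proposed Method

**Algorithm 2** Search and track, with inputs $\eta,\beta\in(0,1/2]$

*Search phase.* For epochs $i=1,2,\dots$:

1. Set $b=2^id^2$ and $\ell=C_1\log(di/\beta)$, where $C_1$ is a large universal constant.
2. Play a G-optimal design with mass $Bd^{1/4}$.
3. Repeat the following until Refine accepts. If the current posterior satisfies (a), run Refine from the posterior mean. Otherwise play a list as in (b).
4. If $\hat h=\epsilon$, leave the search phase.

*Tracking phase.* Let $\alpha=c_1\eta$, where $c_1$ is a small universal constant.

5. Play the list of Lemma 4.2 for $\hat s$, $b$ and $\ell=\alpha^{-2}\log(4/\beta)$. Let $t_1$ be the current round.
6. Among designs $\pi$ and arms $\zeta$ with $\Delta_{\mu_{t_1}}(\zeta)\le0.6\epsilon$, minimize $\Gamma^*(V(\pi);\zeta,\mu_{t_1})$ within a factor $1+\alpha$.
7. From then on, recommend $\zeta$ and play an atom $x$ of $\pi$ that minimizes $n_x/\pi(x)$, where $n_x$ counts its plays after $t_1$.

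Recommendations up to round $t_1$ are arbitrary.

## 6. Finite-Time Instance Optimality of the Proposed Method

### 6.1. Main Result

Let $\Lambda(\theta)=\log\big(d\beta^{-1}\log N(\theta)\big)$.

**Theorem 6.1** (Upper bound)**.** *In the setting of Section 3, let $\epsilon>0$ and $\eta,\beta\in(0,1/2]$. With probability at least $1-\beta$ over the prior and the noise, Algorithm 2 satisfies*
$$
P_t(\zeta_t\notin\mathcal X^*(\epsilon))\le\exp\left(-\frac{(1-\eta)\,t}{2\tau^*(\theta)}\right)
\qquad\text{for all } t\ge C\eta^{-3}\Lambda(\theta)^3\,d^{1/4}N(\theta).
$$

Since $\tau^*\le4N$, this bound is below $1/2$ throughout the stated range. Theorem 4.3 therefore shows that $d^{1/4}$ cannot be replaced by a smaller power of $d$.

### 6.2. Length of the Search Phase

We deduce Theorem 6.1 from the following consequence of Lemmas 5.1 and 5.2.

**Proposition 6.2.** *With probability at least $1-\beta/2$, the search phase ends within $C\Lambda(\theta)^3d^{1/4}N(\theta)$ rounds, with $b\le32N(\theta)$, $\hat s=\epsilon+\Delta_{\hat\mu}$ and $\|\theta-\hat\mu\|_{\hat s}\le1/20$.*

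## 7. Concluding Remarks

### 7.1. Conclusion

Under a Gaussian prior, the asymptotic rate of Takemori et al. (2025) can be approached after about $d^{1/4}$ times the oracle complexity. On some convex arm sets, no learner has small posterior error substantially earlier.

### 7.2. Limitations and Future Work

We have not optimized the logarithmic factors. We do not know whether Algorithm 2 can be implemented with polynomially many calls to quadratic optimization oracles. Its guarantee holds with high probability under the prior, and is not claimed for every fixed $\theta$. The lower bound uses a special arm set and a very small tolerance, and particular arm sets can allow a shorter burn-in.

## A. Proofs

### A.1. Overview of the Proofs

Appendix A.2 proves the elementary lemmas. Appendices A.3 and A.4 prove the upper bound. Appendix A.5 proves the lower bound and can be read independently.

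We use the following standard facts. For (G1)–(G3), see Ledoux & Talagrand (1991). Fact (G4) is due to Kiefer & Wolfowitz (1960).

- **(G1)** If $G,G'$ are centered Gaussian vectors with $\operatorname{Cov}G\preceq\operatorname{Cov}G'$, then $\mathbb E\varphi(G)\le\mathbb E\varphi(G')$ for convex $\varphi$.
- **(G2)** Let $G$ be centered Gaussian, $Y$ compact, $X=\max_{y\in Y}y\cdot G$, and $\sigma^2=\max_{y\in Y}\operatorname{Var}(y\cdot G)$. If $M$ is the mean or a median of $X$, then $\mathbb P(X\ge M+u)\le e^{-u^2/(2\sigma^2)}$ for $u>0$. Consequently, every seminorm satisfies $\mathbb E\exp\big(\|G\|^2/(C\,\mathbb E\|G\|^2)\big)\le2$.
- **(G3)** (Sudakov) A compact set $Y$ has a $\delta$-net in $Y$ whose log-cardinality is at most $C\delta^{-2}(\mathbb E\max_{y\in Y}y\cdot g)^2$.
- **(G4)** A G-optimal design $\pi_G$ satisfies $\operatorname{Tr}(V(\pi_G)^{-1}V(\pi))\le d$ for every design $\pi$.

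All selections can be made measurable by breaking ties between arms lexicographically and taking approximate optimizers from fixed countable dense families.

### A.2. Proofs of Lemmas 4.1, 4.2 and 5.1

*Proof of Lemma 4.1.* Let $z$ be optimal for $\mu$ and $z'$ optimal for $\theta$. Then
$$
\Delta_\theta(x)\ge\theta\cdot(z-x)\ge\Delta_\mu(x)-\alpha(2h+\Delta_\mu(x)),
$$
$$
\Delta_\theta(x)=\theta\cdot(z'-x)\le\Delta_\mu(x)+\alpha(2h+\Delta_\mu(x))-(1-\alpha)\Delta_\mu(z').
$$
The claim follows because $2h+\Delta_\mu\le2s$. □

*Proof of Lemma 4.2.* Take a design with $\mathbb E\|V(\pi)^{-1/2}g\|_s^2\le2b$, and play it with mass $n$. By (G1), $\mathbb E\|G\|_s^2\le2b/n$. Apply (G2) with $n=Cb\ell$. □

*Proof of Lemma 5.1.* For part 1, the triangle inequality gives $\|\theta-\hat\mu\|_{\hat s}\le5a=1/20$. By Lemma 4.1, $\epsilon+\Delta_\theta\le1.1\hat s$. If $\gamma^*(\theta)\le b/16$, then $\gamma(\hat s)\le1.21b/16<b/4$, which forces $\hat h=\epsilon$.

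For part 2, we first prove that, for $s=h+\Delta_\nu$ and any $\alpha,\rho\ge0$,
$$
\|v-\theta\|_s\le\alpha,\quad s\le\rho s_\theta
\quad\Longrightarrow\quad
s_{v+\alpha\nu}\le(1+4\alpha\rho)s_\theta. \tag{1}
$$
Put $\nu'=v+\alpha\nu$, and let $x^*$ be optimal for $\theta$. For all arms $x,x'$,
$$
\nu'\cdot(x'-x)=\theta\cdot(x'-x)+(v-\theta)\cdot(x'-x)+\alpha(s(x)-s(x')).
$$
Maximizing over $x'$ gives $\Delta_{\nu'}\le\Delta_\theta+2\alpha s$. Taking $x'=x^*$ gives $\Delta_{\nu'}\ge\Delta_\theta-2\alpha s(x^*)$, and hence $h_b(\nu')\le h_b(\theta)+2\alpha s(x^*)$. Therefore $s_{\nu'}\le s_\theta+2\alpha s+2\alpha s(x^*)$. Since $s(x^*)\le\rho h_b(\theta)\le\rho s_\theta$, this proves (1).

Let $\rho_k=\max_x s_{\nu_k}(x)/s_\theta(x)$. Applying (1) with $v=\nu=\mu$ and $\alpha=\rho=R$ gives $\rho_1\le1+4R^2$. Applying it with $v=\hat\theta_k$ and $\nu=\nu_k$ gives $\rho_{k+1}\le1+4a\rho_k$. Thus $\rho_K\le2$, and $\|\hat\mu-\theta\|_{s_\theta}\le2a$.

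By Lemma 4.1, $s'=h_b(\theta)+\Delta_{\hat\mu}$ lies between $0.96s_\theta$ and $1.04s_\theta$. We claim that $\hat h\ge h_b(\theta)$. This is immediate if $h_b(\theta)=\epsilon$. Otherwise it follows from $\gamma(s')\ge b/1.04^2>b/4$. So $\hat s\ge0.96s_\theta$ and $\|\hat\mu-\theta\|_{\hat s}\le3a$, and the test accepts. □

### A.3. Proof of Lemma 5.2

Take $\lambda=1$. Replacing $(\theta,x)$ by $(\Sigma^{1/2}\theta,\Sigma^{-1/2}x)$, we may assume that $\Sigma=I$ and $\theta=\mu+g$. Write $h_\theta=h_b(\theta)$, and let $x_\theta$ be an optimal arm for $\theta$.

For each fixed $\theta$ we have $W_\theta\preceq dI$. A vector $G\sim\mathcal N(0,W_\theta^{-1})$ satisfies $\mathbb E\|G\|_{s_\theta}^2\le1/1600$. Considering one pair of arms at a time gives
$$
\frac{|x-x'|}{\sqrt d}\le\|x-x'\|_{W_\theta^{-1}}\le\frac{s_\theta(x)+s_\theta(x')}{40},
\qquad
\|u\|_{s_\theta}\le\frac{\|u\|_{W_\theta}}{40}\le\frac{\sqrt d\,|u|}{40}. \tag{2}
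$$

**Step 1: the current scale.** Let $\zeta$ be optimal for $\mu$. Let $h\ge\epsilon$ be minimal subject to $\mathbb P(\Delta_\theta(\zeta)\le h)\ge3/4$. Set
$$
s=h+\Delta_\mu,\qquad Y=\Big\{\frac{x-\zeta}{s(x)}:x\in\mathcal X\Big\},\qquad\psi(u)=\max_{y\in Y}y\cdot u\ge0.
$$
The event $\Delta_\theta(\zeta)\le h$ is the event $\psi(g)\le1$. Hence $\mathbb P(y\cdot g\le1)\ge3/4$ for every $y\in Y$, which implies $|y|\le2$. By (G2), $\mathbb E\psi(g)^2\le C$. Also $\|u\|_s\le\max(\psi(u),\psi(-u))\le2|u|$.

Let $D=\sqrt{d/p}$, so that $\mathbb P(|g|>D)\le p$. Let $Q=R/2$. We take $C_0$ large enough that $Q\ge1000d^3D/p$. Define
$$
Z=\{\theta:\text{some arm }x_0\text{ has }\Delta_\theta(x_0)\le h_\theta\text{ and }s(x_0)\le Qh_\theta\}.
$$
Suppose that $\theta\in Z$ and $|g|\le D$. Then $\|g\|_s\le R$, and (2) gives
$$
s(x)=s(x_0)+(\theta-g)\cdot(x_0-x)\le\big(Q+1+3\|g\|_{s_\theta}\big)s_\theta(x)\le Rs_\theta(x).
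$$
So $\theta$ is within reach of $\mu$, and (a) holds if $\mathbb P(Z)\ge2p$. We now assume $\mathbb P(Z)<2p$ and prove (b).

**Step 2: the optimal arm is correlated with what the oracle measures.** Let
$$
H=\{\psi(g)\le1,\ \psi(-g)\le1\}\setminus Z,\qquad\text{so that}\quad\mathbb P(H)\ge1/4.
$$
For $\theta\in H$ we have $h_\theta<h$, since otherwise $x_0=\zeta$ would put $\theta$ in $Z$. We also have $\Delta_\theta(x)=\Delta_\theta(\zeta)+(\mu+g)\cdot(\zeta-x)\le2s(x)$. Thus $s_\theta(x)+s_\theta(\zeta)\le5s(x)$, and $\psi\le5\|\cdot\|_{s_\theta}$.

Put $\Pi_\theta=I-(I+W_\theta)^{-1}$ and $\Pi=\mathbb E[\Pi_\theta\mid H]$. The matrix $\Pi$ is deterministic, and $0\preceq\Pi\preceq I$. Since $(I-\Pi_{\theta'})^2\preceq W_{\theta'}^{-1}$, (G1) gives $\mathbb E\psi((I-\Pi_{\theta'})g)\le1/8$ for each fixed $\theta'\in H$. By convexity, $\mathbb E\psi((I-\Pi)g)\le1/8$.

Define $F=F(\theta)=(x_\theta-\zeta)/s(x_\theta)\in Y$. Then
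$$
F\cdot g=\frac{\Delta_\theta(\zeta)+\Delta_\mu(x_\theta)}{h+\Delta_\mu(x_\theta)}\ge\mathbf 1\{\Delta_\theta(\zeta)\ge h\}.
$$
As $H$ is nonempty, $h>\epsilon$. The minimality of $h$ then gives $\mathbb E[F\cdot g]\ge1/4$. Therefore
$$
\mathbb E[F\cdot\Pi g]\ge1/8. \tag{3}
$$

**Step 3: invariance under translations.** Let $U=\{u:B(u\cdot x)^2\le1\text{ for all }x\in\mathcal X\}$. Suppose that $\theta\notin Z$, $|g|\le D$ and $\theta'-\theta\in2U$.

By (2), $\|\theta'-\theta\|_{s_\theta}\le1/20$. Lemma 4.1 gives $\Delta_\theta(x_{\theta'})\le h_\theta$, and then (2) gives $|x_\theta-x_{\theta'}|\le\sqrt d\,h_\theta$. It follows that
$$
|s(x_\theta)-s(x_{\theta'})|=|(\theta-g)\cdot(x_\theta-x_{\theta'})|\le(1+D\sqrt d)h_\theta .
$$
Since $\theta\notin Z$, we have $s(x_\theta)>Qh_\theta$. Hence
$$
|F(\theta)-F(\theta')|\le\frac{|x_\theta-x_{\theta'}|+2|s(x_\theta)-s(x_{\theta'})|}{s(x_\theta)}\le\delta:=\frac{5D\sqrt d}{Q}.
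$$

Consider a uniformly shifted cubic grid of mesh $1/(100d)$. A given point lies within $\delta$ of a grid hyperplane with probability at most $200d^2\delta\le p$. Fix a shift for which $F$ does so with posterior probability at most $p$.

Let $S$ be the event that $\theta\notin Z$, $|g|\le D$, and $F$ is farther than $\delta$ from all grid hyperplanes. Then $\mathbb P(S^c)\le4p$. Choose one point of $Y$ in each cube that meets $Y$, and let $\widetilde F$ be the point chosen in the cube of $F$. We have shown that
$$
\theta,\theta'\in S,\quad\theta-\theta'\in2U\quad\Longrightarrow\quad\widetilde F(\theta)=\widetilde F(\theta'). \tag{4}
$$

**Step 4: choosing a resolution.** Let $J\le C\log d$ be the least integer with $2^{1-J}\le1/(100\sqrt d)$. By (G3), for $0\le j\le J$ there are $2^{1-j}$-nets $Y_j$ of $Y$ with $Y_0=\{0\}$ and $\log|Y_j|\le C4^j$. Let $F_j$ be the point of $Y_j$ nearest to $\widetilde F$.

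We have $|F-F_J|\le1/(50\sqrt d)$, so $\mathbb E|(F-F_J)\cdot\Pi g|\le1/50$. By Cauchy–Schwarz and (G1), $\mathbb E[\mathbf 1_{S^c}\psi(\Pi g)]\le C\sqrt p\le1/50$. Thus (3) gives $\mathbb E[\mathbf 1_SF_J\cdot\Pi g]\ge1/16$, and for some $j\ge1$,
$$
\mathbb E[\mathbf 1_S(F_j-F_{j-1})\cdot\Pi g]\ge\frac1{16J}.
$$
Partition $S$ into sets $S_z$ according to $z=(F_j,F_{j-1})$, and discard null sets. Write $q_z=\mathbb P(S_z)$ and $m_z=\mathbb E[g\mid S_z]$. Then
$$
\sum_zq_z|\Pi m_z|\ge\frac{2^j}{96J},\qquad\sum_zq_z|m_z|\le C2^j. \tag{5}
$$
The first inequality uses $|F_j-F_{j-1}|\le6\cdot2^{-j}$. For the second, the sum is at most the expected maximum of $0$ and the standard Gaussian variables $m_z\cdot g/|m_z|$ with $m_z\ne0$. That expectation is at most $\sqrt{2\log(1+|Y_j||Y_{j-1}|)}$.

**Step 5: the barycenters are close to cheap directions.** Choose any $u_z\in U$ with $|u_z|\le\sqrt p$. By (4), the translates $S_z-u_z$ are pairwise disjoint. The form of the Gaussian density gives
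$$
1\ge\sum_z\mathbb P(S_z-u_z)=\sum_z\mathbb E\big[\mathbf 1_{S_z}e^{u_z\cdot g-|u_z|^2/2}\big]\ge\sum_zq_z\Big(1+u_z\cdot m_z-\frac p2\Big).
$$
Hence $\sum_zq_z\,u_z\cdot m_z\le5p$.

Let $\|y\|_{\mathrm E}=\max_{u\in U}u\cdot y$. The support function of $U\cap\{|u|\le\sqrt p\}$ at $m$ is $\min_{m=y+v}(\|y\|_{\mathrm E}+\sqrt p\,|v|)$. Maximizing over the $u_z$, we obtain decompositions $m_z=y_z+v_z$ with
$$
\sum_zq_z\|y_z\|_{\mathrm E}\le5p,\qquad\sum_zq_z|v_z|\le5\sqrt p\le\frac1{96J}.
$$
The last inequality holds for all $d\ge2$ if $c_0$ is small. Together with (5), this yields
$$
\sum_zq_z|\Pi y_z|\ge\frac{2^j}{192J},\qquad\sum_zq_z\big(|y_z|+\|y_z\|_{\mathrm E}/p\big)\le C2^j .
$$
A multiple $y$ of some $y_z$ therefore satisfies $|y|\le1$, $\|y\|_{\mathrm E}\le p$ and $|\Pi y|\ge c/J$.

**Step 6: measuring $y$.** By the bipolar theorem, $y\in p\sqrt B\operatorname{conv}(\mathcal X\cup-\mathcal X)$. So $y=p\sqrt B\sum_i\pm\pi_ix_i$ for a design $\pi$ with at most $d+1$ atoms. Jensen's inequality gives $yy^\top\preceq p^2BV(\pi)$.

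Playing $\pi$ with mass $p^2B$ takes at most $p^2B+d+1\le Cb/\sqrt d$ rounds and gives $\Sigma'\succeq I+yy^\top$. For every $\theta$,
$$
\Phi(\theta,I)-\Phi(\theta,\Sigma')\ge\log\frac{1+|y|^2}{1+y^\top(I+W_\theta)^{-1}y}\ge\frac12\,y^\top\Pi_\theta y .
$$
The expectation of the right side is at least $y^\top\Pi y/8\ge|\Pi y|^2/8\ge c/\log^2d$. This proves (b). □

### A.4. Proofs of Proposition 6.2 and Theorem 6.1

*Proof of Proposition 6.2.* Consider epoch $i$. After step 2, (G4) gives $\operatorname{Tr}(\Sigma^{-1}W_\theta)\le d^{3/4}$ for all $\theta$. So Lemma 5.2 applies throughout step 3, and $\Phi\le d^{3/4}$.

Given the past observations, Lemma 5.1 shows that each call of Refine accepts with probability at least $p(1-(K+1)e^{-\ell})\ge p/2$. Thus there are at most $\lceil2\ell/p\rceil$ calls, except with probability $e^{-\ell}$. All measurements in the first $\lceil2\ell/p\rceil$ calls are accurate, except with probability $\lceil2\ell/p\rceil(K+1)e^{-\ell}$.

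Within the epoch the potential never increases, and each list of type (b) lowers it by at least $c/\log^2d$ in conditional expectation. From the start of any iteration of step 3, the conditional expected number of further such lists is therefore at most $Cd^{3/4}\log^2d$. Applying Markov's inequality $\lceil\ell\rceil$ times in succession, there are at most $C\ell d^{3/4}\log^2d$ of them, except with probability $e^{-\ell}$.

For large $C_1$, these exceptional probabilities sum to at most $\beta/(4i^2)$. Their sum over epochs is below $\beta/2$. Outside the exceptional events, the length of epoch $i$ is at most
$$
Bd^{1/4}+d^2+\lceil2\ell/p\rceil(K+1)\,Cb\ell+C\ell d^{3/4}\log^2d\cdot\frac b{\sqrt d}\le C\ell^3d^{1/4}b .
$$
By Lemma 5.1, the search ends no later than the first epoch with $b\ge16\gamma^*(\theta)$, and its output has the stated accuracy. Every epoch that is run has $b\le32N(\theta)$ and $\ell\le C\Lambda(\theta)$. Summing over the doubling budgets completes the proof. □

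*Proof of Theorem 6.1.* We first show that the infimum defining $\tau^*$ may be restricted to $\Delta_\theta(\zeta)\le\epsilon/2$. Suppose that $\epsilon/2<\Delta_\theta(\zeta)<\epsilon$ and $\Gamma^*(V;\zeta,\theta)=\tau$. For an optimal arm $x^*$, the triangle inequality through $\zeta$ gives
$$
\|x^*-\xi\|_{V^{-1}}\le\sqrt\tau\big(2\epsilon-2\Delta_\theta(\zeta)+\Delta_\theta(\xi)\big)\le\sqrt\tau\big(\epsilon+\Delta_\theta(\xi)\big).
$$
So $x^*$ is at least as good as $\zeta$.

Given the observations up to $t_1$, the sequence $(\mu_t-\mu_{t_1})_{t\ge t_1}$ is a martingale closed by the centered Gaussian vector $\theta-\mu_{t_1}$. Apply Doob's inequality to the convex function $\exp(\ell\|\cdot\|_{\hat s}^2)$, with $\ell$ as in step 5. By Lemma 4.2, with probability at least $1-\beta/2$, all these vectors, including $\theta-\mu_{t_1}$, have $\hat s$-seminorm at most $\alpha$.

Work on this event and that of Proposition 6.2. Let $s^*=\epsilon+\Delta_\theta$. Lemma 4.1 gives $0.9\hat s\le s^*\le1.1\hat s$. Hence $\|\mu_t-\theta\|_{s^*}\le3\alpha$ for all $t\ge t_1$.

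By Lemma 4.1 again, every arm with $\Delta_\theta\le\epsilon/2$ is eligible in step 6, and every eligible arm $\zeta'$ has $\Delta_\theta(\zeta')\le3\epsilon/4$. For such $\zeta'$, all $\xi$ and all $t\ge t_1$,
$$
\epsilon+\theta\cdot(\zeta'-\xi)\ge\frac{s^*(\zeta')+s^*(\xi)}{11},
\qquad
\left|\frac{\epsilon+\mu_t\cdot(\zeta'-\xi)}{\epsilon+\theta\cdot(\zeta'-\xi)}-1\right|\le33\alpha. \tag{6}
$$
Thus the selected pair satisfies $\Gamma^*(V(\pi);\zeta,\mu_t)\le(1+C\alpha)\tau^*(\theta)$.

Step 7 maintains $(n_x-1)/\pi(x)\le\min_{x'}n_{x'}/\pi(x')$ for every atom $x$. Multiplying by $\pi(x)$ and summing shows that this minimum is at least $t-t_1-d^2$. So $\Sigma_t\succeq(t-t_1-d^2)V(\pi)$.

For the observed values of $\mu_t$ and $\Sigma_t$, the posterior error is the probability that
$$
X=\max_{\xi\in\mathcal X}\frac{G\cdot(\xi-\zeta)}{\epsilon+\mu_t\cdot(\zeta-\xi)}\ge1,\qquad G\sim\mathcal N(0,\Sigma_t^{-1}).
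$$
By (6) and Lemma 4.2, $\mathbb EX\le C\,\mathbb E\|G\|_{\hat s}\le C\alpha$. For $t>t_1+d^2$, (G2) bounds the posterior error by
$$
\exp\left(-\frac{(1-C\alpha)^2(t-t_1-d^2)}{2(1+C\alpha)\tau^*(\theta)}\right).
$$
For small $c_1$, this is at most the claimed bound once $t\ge(t_1+d^2)/\alpha$. Proposition 6.2 and step 5 give $t_1\le C(\Lambda^3d^{1/4}+\Lambda\alpha^{-2})N$, which completes the proof. □

### A.5. Proof of Theorem 4.3

Symbols introduced in this subsection are local to it.

#### A.5.1. The Arm Set

Let $r$ be a large integer, and set
$$
m=2^r,\quad L=mr,\quad q=r^2,\quad w=m^2,\quad d=1+Lmqw=1+m^4r^3 .
$$
By scaling, we may take $\lambda=d^2$.

There is one special coordinate $0$. The others are split into $L$ *layers*. Each layer has $m$ *cells*, indexed by $\mathbb F_2^r$. Each cell has $q$ *blocks*, and each block has $w$ coordinates. Let $\mathbf e_{j,c,k,i}$ be the basis vector for position $i$ of block $k$ in cell $c$ of layer $j$.

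A *choice* is a vector $I\in\{1,\dots,w\}^q$, giving one position per block. Its *label* $\chi(I)=(\chi_1(I),\dots,\chi_r(I))\in(\mathbb F_2^r)^r$ lists the parities of its entries. A *path* is a sequence of choices $I^1,\dots,I^L$. In layer $j$ it visits the cell
$$
c_j=\sum_{n=1}^{\min(r,j-1)}\chi_n(I^{j-n})\in\mathbb F_2^r .
$$
Each path defines two *path arms*,
$$
\pm d^4\mathbf e_0+\sum_{j=1}^Ld^{-4j}\sum_{k=1}^q\mathbf e_{j,c_j,k,I^j_k}.
$$
A *probe* is a vector whose coordinate $0$ vanishes and whose restriction to each layer has norm at most $1$.

Let $\mathcal X$ be the convex hull of the path arms and the probes, and let $\epsilon=d^{-4L-1}/4$. Every arm has norm at most $1$ in each layer. The bound on the tolerance in the theorem follows from $L\le d^{1/4}r$.

The *greedy path* of $\theta$ is built layer by layer, choosing the largest coordinate in each block of the visited cell. From now on $I^j$ and $c_j$ refer to this path. The *gap* of a nonmaximal coordinate in a visited block is its difference from the block's maximum.

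**Lemma A.1.** *Suppose that $\|\theta\|_\infty\le d$, $|\theta_0|\ge1/d$, and all gaps are at least $1/d$. Then the arm $x^*$ of the greedy path with the sign of $\theta_0$ is optimal. For every $\zeta\in\mathcal X^*(\epsilon)$, it is the only path arm $z$ with $2\zeta-z\in\mathcal X$.*

*Proof.* The reward of $x^*$ is at least $d^3-1$. Probes and path arms of the wrong sign have reward at most $d^2$. A path that first deviates in layer $j$ loses at least $d^{-4j-1}$ there, and gains at most $4qd\cdot d^{-4j-4}\le d^{-4j-1}/2$ afterwards. So every other generator of $\mathcal X$ has $\Delta_\theta\ge2\epsilon$.

Since $\Delta_\theta$ is affine, any representation of $\zeta\in\mathcal X^*(\epsilon)$ as a convex combination of generators gives $x^*$ weight above $1/2$. Hence $2\zeta-x^*\in\mathcal X$. If $2\zeta-z\in\mathcal X$ for another path arm $z$, then $\Delta_\theta(\zeta)\ge\epsilon$, a contradiction. □

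#### A.5.2. The Cost of the Oracle

**Lemma A.2.** *With prior probability at least $1-C/r$, the hypotheses of Lemma A.1 hold, $\|\theta\|_\infty\le r$, and $N(\theta)\le N_0:=C\lambda m^2r^{11}$.*

*Proof.* The conditions $\|\theta\|_\infty\le r$ and $|\theta_0|\ge1/m$ fail with probability at most $C/r$. Since $c_j$ depends only on earlier layers, each of the $mr^3$ visited blocks is a standard Gaussian vector.

Let $\phi$ and $\Psi$ be the standard normal density and distribution function. For $|x|\le r$ and $0<u\le1/r$, the Mills ratio bound gives
$$
\Psi(x)-\Psi(x-u)\le e\,u\,\phi(x)\le e(r+1)u\,(1-\Psi(x)).
$$
Count a block only when its maximum lies in $[-r,r]$. The expected number of its gaps that are at most $u$ is then
$$
w(w-1)\int_{-r}^r\phi(x)\big(\Psi(x)-\Psi(x-u)\big)\Psi(x)^{w-2}\,dx\le4ru .
$$

Put $u_0=1/(mr^5)$. Some counted block has a gap below $u_0$ with probability at most $4/r$. Integration by parts shows that the sum of $\mathrm{gap}^{-2}$ over the gaps in $[u_0,1/r]$ has expectation at most $8r/u_0$ per block. Its total over the visited blocks is therefore at most $m^2r^{10}$, except with probability $8/r$. Gaps above $1/r$ contribute at most $qwr^2$ per layer. Assume that none of the exceptional events occurs.

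Assign a radius $\varrho_i$ to every coordinate:

- a nonmaximal coordinate of a visited block gets its gap;
- the maximal coordinate of a visited block gets the smallest gap in that block;
- coordinate $0$ gets $1/m$;
- every other coordinate gets $d$.

In each layer, $\sum_i\varrho_i^{-2}\le H:=5m^2r^{10}$.

If $|u_i|\le\varrho_i$ for all $i$, then $\theta\pm u/4$ satisfy the hypotheses of Lemma A.1 with the same greedy path and sign as $\theta$. Hence $|u\cdot(x^*-x)|\le4\Delta_\theta(x)$ for all arms $x$. By homogeneity, every $u$ satisfies
$$
\|u\|_{\epsilon+\Delta_\theta}\le4\max_i|u_i|/\varrho_i .
$$

Consider the following design. With probability $1/2$, play the probe with entries $\pm1/(\varrho_i\sqrt H)$ for $i\neq0$, using independent uniform signs. Otherwise, play one of the two arms of the greedy path, uniformly. Its matrix dominates $\operatorname{diag}(\varrho_i^{-2})/(2\lambda H)$. By (G1),
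$$
\gamma^*(\theta)\le32\lambda H\,\mathbb E\|g\|_\infty^2\le C\lambda m^2r^{11}.
$$
Since $\lambda=d^2$, the bound on $N(\theta)$ follows. □

#### A.5.3. The Cost of a Learner

Fix a learner and condition on its private randomness. The *energy* of coordinate $i$ at time $t$ is $\lambda^{-1}\sum_{t'\le t}x_{t',i}^2$. The energy of a cell or layer is the sum over its coordinates. A round adds at most $1/\lambda$ to the energy of each layer. Set
$$
\nu=r^{-6},\qquad\kappa=w\nu/8,\qquad T=\lfloor\lambda m\kappa/32\rfloor .
$$
Up to time $T$, each layer has at most $m/16$ cells of energy at least $\kappa/2$.

Let $\sigma_j$ be the first time that cell $c_j$ of layer $j$ has energy at least $\kappa$, or $T$ if that is earlier. Let $\mathcal G_j$ be the $\sigma$-algebra generated by $c_j$ and all coordinates of $\theta$ outside that cell.

**Lemma A.3.** *Let $\mathcal B$ be a set of labels determined by $\mathcal G_j$ and the history up to $\sigma_j$. Suppose that $|\mathcal B|\le m^{-4}2^q$ for every history. Then*
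$$
\mathbb P\big(\chi(I^j)\in\mathcal B,\ \|\theta\|_\infty\le r\big)\le C/m^2 .
$$

*Proof.* Condition on $\mathcal G_j$ and on the entries of the cell lying in $[-r,r]$. These entries are then independent truncated Gaussians. Write $I=I^j$.

In block $k$, let $I'_k$ be the position of the second largest entry. Given the two largest values and their positions, the other entries are independent Gaussians truncated between $-r$ and the second largest value. Replace the largest entry by a fresh draw from this law. Doing so in every block of the cell gives a vector $\theta^\circ$.

The conditional law of $\theta^\circ$ does not depend on $I$. So, given $\theta^\circ$ and the largest values, the $I_k$ are independent and uniform on $\{1,\dots,w\}\setminus\{I'_k\}$. Condition on these quantities too. Then $\theta$ equals $\theta^\circ$ plus one spike per block, at position $I_k$. The height of the spike is determined by $I_k$ and lies in $[0,2r]$.

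Define a modified experiment $\mathbb Q$. In it, a spike contributes to the reward in round $t$ only if its coordinate had energy at least $\nu$ at time $t-1$. Let $\delta_t$ be the resulting change in the mean reward. By Cauchy–Schwarz, on every history,
$$
\lambda^{-1}\sum_{t\le T}\delta_t^2\le4r^2q^2(\nu+1/\lambda)\le8 .
$$
The likelihood ratio of the original experiment with respect to $\mathbb Q$ therefore has second moment at most $e^8$. Hence every event $E$ has probability at most $e^4\sqrt{\mathbb Q(E)}$ in the original experiment.

Under $\mathbb Q$, fix the noise sequence. The history up to $\sigma_j$ is then computed by a decision tree that asks whether $I_k=i$ when position $i$ of block $k$ reaches energy $\nu$. Its depth is at most $(\kappa+1/\lambda)/\nu\le w/4$, and each leaf determines $\mathcal B$.

At most $\binom{w/4}{n}$ leaves have exactly $n$ positive answers. Such a leaf and a specified label are consistent with at most $(w/2)^{q-n}$ choices $I$. Thus
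$$
\mathbb Q(\chi(I)\in\mathcal B)\le\frac{m^{-4}2^q}{(w-1)^q}\sum_n\binom{w/4}{n}\Big(\frac w2\Big)^{q-n}
\le m^{-4}\Big(\frac w{w-1}\Big)^q\Big(1+\frac2w\Big)^{w/4}\le5m^{-4}.
$$
The comparison of the two experiments proves the lemma. □

*Proof of Theorem 4.3.* Let $\hat\zeta$ be any arm chosen from the observations up to time $T$. Decode a path from it by the criterion in Lemma A.1, using a fixed default if that criterion does not identify one. We bound two kinds of events.

Call a layer $j\le L-r$ *skipped* if the visited cells of layers $j+1,\dots,j+r$ all have energy at least $\kappa/2$ at time $\sigma_j$. For $1\le n\le r$, the cell $c_{j+n}$ equals $\chi_n(I^j)$ plus a term determined by $\mathcal G_j$ and $c_{j+1},\dots,c_{j+n-1}$. Given $\mathcal G_j$, the map from $\chi(I^j)$ to $(c_{j+1},\dots,c_{j+r})$ is therefore a bijection. For each history, at most $(m/16)^r=m^{-4}2^q$ labels make layer $j$ skipped.

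Call a layer $j$ *guessed* if $\sigma_j=T$ and the $j$th choice of the decoded path has label $\chi(I^j)$. For each history up to $\sigma_j$, at most one label makes layer $j$ guessed.

By Lemma A.3, the probability that $\|\theta\|_\infty\le r$ and some layer is skipped or guessed is at most $CL/m^2\le C/r$.

Suppose that no layer is skipped. For every $j\le L-r$, there is $j'\in(j,j+r]$ whose visited cell has energy below $\kappa/2$ at time $\sigma_j$. Then
$$
\sigma_{j'}\ge\min(T,\ \sigma_j+\lambda\kappa/2).
$$
Starting from $j=1$, we can take $m-1$ such steps. Since $(m-1)\lambda\kappa/2\ge T$, some layer has $\sigma_j=T$. If the event of Lemma A.2 holds and $\hat\zeta\in\mathcal X^*(\epsilon)$, the decoded path is the greedy path, and that layer is guessed. We conclude that
$$
\mathbb P(\hat\zeta\in\mathcal X^*(\epsilon))\le C/r .
$$

Now let $\hat\zeta$ be the learner's recommendation in the first round $t\le T$ with posterior error at most $1/2$, and an arbitrary arm if there is no such round. Conditional on such a round existing, $\hat\zeta$ is $\epsilon$-optimal with probability at least $1/2$. Hence such a round exists with probability at most $C/r$.

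Finally, $r$ is of order $\log d$, and
$$
\frac T{N_0}\ge\frac{c\,m}{r^{17}}\ge\frac{c\,d^{1/4}}{\log^{18}d}.
$$
Together with Lemma A.2, this proves the theorem. □
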